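# A Short Proof of the Regret Bound for Weighted Power Mean Aggregation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Weighted power mean (WPM) aggregation is a non-linear rule for distributed learning over time-varying networks. Du et al. bound its regret by combining a quoted mixing estimate for products of doubly stochastic matrices with a uniform convexity analysis of mirror descent. We give a self-contained proof that uses neither ingredient. Disagreement is measured by the largest gap between the means on the two sides of a cut, and one variance computation shows that this gap contracts. Comparing each gradient with the next averaged model then makes the regret telescope. The resulting bound implies the original one and has one term fewer.

**Index Terms:** distributed machine learning, weighted power mean, time-varying networks, regret, evolving sets.

## I. Introduction

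In distributed machine learning (DML), devices train on private data and exchange models with the neighbors they can currently reach. Most methods merge these models by an arithmetic mean. Du et al. [1] use a weighted power mean followed by a mirror descent step, and their main result [1, Theorem 1] bounds the regret of this method.

Their proof has two parts. The network part quotes a mixing estimate [3, Corollary 1], which rests on five lemmas of [4]. The optimization part proves that the mirror map is uniformly convex, and then bounds a Bregman remainder through a scalar maximization.

Both parts can be shortened by changing what is estimated. In the network part we follow the sum of the mirror variables over a set of devices. Aggregation changes this sum only when an edge leaves the set, so each set can be treated alone. In the optimization part we shift one time index, which gives the Bregman remainder a favorable sign.

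This paper makes three **main contributions**:

- We prove the required mixing estimate directly, without sorting the devices or dividing a decrease in variance among several cuts.
- We derive the regret bound without uniform convexity of the divergence and without estimating a remainder.
- We obtain the theorem of [1] with better constants. Its middle term disappears, and the number of devices $m$ in the consensus error becomes $\min\{m,2\}$.

Section II reviews earlier work and Section III recalls the method. Section IV contains the proof, Section V compares it with the earlier one, and Section VI concludes.

## II. Related Work

**Aggregation in the Mirror Space.** Yang et al. [2] extend [1] to uniformly convex mirror maps. They quote the same mixing estimate, and their bound has the same three terms. In mirror coordinates, WPM is a form of the distributed dual averaging of Duchi et al. [5], whose use of a network-averaged sequence we keep. Hosseini et al. [6] treat online losses on dynamic networks, and Yuan et al. [7] survey the area. Qiu et al. [8] simplify the analysis of distributed mirror descent under a different, kernel regularity hypothesis. Our optimization step is classical: it is the three-point identity of Chen and Teboulle [9], used as in the "be the leader" argument of Kalai and Vempala [10].

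**Mixing over Time-Varying Networks.** Nedić et al. [4] prove that the sample variance contracts over each connected block of rounds. From them we take the idea of looking at a round in which a cut is crossed. Lovász and Simonovits [11] bound the mass of a set by a concave function of its size. The random set in our Lemma 1 is one step of the evolving set process of Morris and Peres [12], which Peres et al. [13] apply to time-inhomogeneous chains. Brossard and Leuridan [14] study doubly stochastic products through the dispersion $\sum_{i,j}|v_i-v_j|$. For scalars, our seminorm is dual to theirs up to scaling. We contribute the combination of these ideas, which we have not found in earlier analyses of distributed optimization.

## III. Design

### A. Problem Formulation

The devices form a set $V=\{1,\dots,m\}$. In round $t\ge0$ they communicate over an undirected graph $(V,E_t)$ with weight matrix $P(t)$, and device $i$ has a loss $f_{i,t}:\mathbb R^n\to\mathbb R$. The total loss is compared with that of an arbitrary fixed model $x^*$.

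Fix $p\ge1$. Powers are signed and taken coordinatewise, so $a^p$ means $\operatorname{sgn}(a)|a|^p$. We write $\|\cdot\|$ for the $\ell_{p+1}$ norm and $\|\cdot\|_*$ for its dual, the $\ell_{(p+1)/p}$ norm. The mirror map and its Bregman divergence are

$$w(x)=\frac{\|x\|^{p+1}}{p+1},\qquad D_w(x,y)=w(x)-w(y)-\langle\nabla w(y),x-y\rangle\ge0 .$$

The gradient $\nabla w(x)=x^p$ is a bijection of $\mathbb R^n$.

### B. Mechanism Overview

We use the process analyzed in [1, Section IV]. Device $i$ holds a model $y_{i,t}$ and computes a subgradient $g_{i,t}$ of $f_{i,t}$ there. It takes a mirror step of size $\eta>0$, and the results are merged by a weighted power mean:

$$y_{i,t+1}=\Big(\sum_{j}P(t)_{ij}\,\big(y_{j,t}^{\,p}-\eta g_{j,t}\big)\Big)^{1/p}.$$

Put $u_{i,t}=\nabla w(y_{i,t})$, and let $u_t$ and $g_t$ be the tuples over all devices. The update is then linear:

$$u_{t+1}=P(t)(u_t-\eta g_t). \tag{1}$$

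Let $\bar u_t$ and $\bar g_t$ be the arithmetic means of these tuples. The averaged model $\bar y_t$ is the power mean, defined by $\nabla w(\bar y_t)=\bar u_t$. The average regret is

$$\overline{\mathrm{Reg}}(T)=\frac1T\sum_{t=0}^{T-1}\sum_{j=1}^m\big(f_{j,t}(\bar y_t)-f_{j,t}(x^*)\big).$$

## IV. Convergence Analysis

We work under the hypotheses of [1].

**Assumption 1.** Each $P(t)$ is doubly stochastic. Its entries are at least $\zeta>0$ on the diagonal and on the edges of $E_t$, and zero elsewhere. For some $B\ge1$, the edges of each *block* of rounds $kB+1,\dots,(k+1)B$, $k\ge0$, together form a connected graph on $V$.

**Assumption 2.** Each $f_{i,t}$ is convex and $G$-Lipschitz for $\|\cdot\|$. In particular, $\|g_{i,t}\|_*\le G$.

Set

$$\vartheta=\Big(1-\frac{\zeta}{4m^2}\Big)^{-2},\qquad \kappa=\Big(1-\frac{\zeta}{4m^2}\Big)^{1/B},\qquad \omega(r)=\big(2^{p-1}r\big)^{1/p}.$$

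The theorem of [1] is the bound

$$\overline{\mathrm{Reg}}(T)\le\frac{mD_w(x^*,\bar y_0)}{\eta T}+2mG\,\frac{p}{p+1}\Big(\frac{\eta G}{\sigma_p}\Big)^{1/p}+\frac{2mG}{T}\sum_{t=0}^{T-1}\omega(\hat\delta_t), \tag{2}$$

where $\sigma_p>0$ is a uniform convexity constant of $w$ and

$$\hat\delta_t=\vartheta\kappa^{t}\sum_{k=1}^m\|u_{k,0}\|_1+\frac{m\eta G}{1-\kappa}.$$

The printed statement leaves some indices free and the Lipschitz norm unspecified. Equation (2) is the reading supported by its proof and by the later version [2, Theorem 1]. Appendix B treats the other readings. We prove (2) with $\hat\delta_t$ replaced by

$$\delta_t=\kappa^{t}\sum_{k=1}^m\|u_{k,0}\|_*+\frac{\min\{m,2\}\,\eta G}{1-\kappa}\ \le\ \hat\delta_t .$$

Besides convexity, we need one property of the mirror map.

**Claim 1.** *For all $x,y\in\mathbb R^n$, $\ \|x-y\|\le\omega\big(\|\nabla w(x)-\nabla w(y)\|_*\big)$.*

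Appendix A gives the short proof.

Next we define the measure of disagreement, for $m\ge2$. Given a tuple of vectors $v=(v_1,\dots,v_m)$ with mean $\bar v$, let

$$v(S)=\sum_{i\in S}(v_i-\bar v),\qquad h(k)=\frac{k(m-k)}{m},\qquad \Delta(v)=\max_{\emptyset\ne S\subsetneq V}\frac{\|v(S)\|_*}{h(|S|)}.$$

The vector $v(S)/h(|S|)$ is the mean of $v$ on $S$ minus its mean outside $S$. Hence $\Delta$ is a seminorm, and

$$\Delta(v)\le\sum_i\|v_i\|_*,\qquad \Delta(v)\le2\max_i\|v_i\|_*,\qquad \|v_i-\bar v\|_*\le\Big(1-\frac1m\Big)\Delta(v). \tag{3}$$

**Lemma 1 (Contraction).** *No $P(t)$ increases $\Delta$. Applying the matrices of one block multiplies $\Delta$ by at most $1-4\zeta/m^2$.*

*Proof.* Fix $P=P(t)$ and a set $S$ of size $k$, with $0<k<m$. The numbers $q_j=\sum_{i\in S}P_{ij}$ lie in $[0,1]$ and sum to $k$. Draw $\tau$ uniformly from $[0,1]$ and let $R=\{j:q_j>\tau\}$. Then $\mathbb E|R|=k$ and

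$$(Pv)(S)=\sum_jq_j(v_j-\bar v)=\mathbb E\,v(R).$$

Since $v(\emptyset)=v(V)=0$ and $h$ is quadratic,

$$\|(Pv)(S)\|_*\le\Delta(v)\,\mathbb E\,h(|R|)=\Delta(v)\Big(h(k)-\frac{\operatorname{Var}|R|}{m}\Big). \tag{4}$$

This proves the first assertion.

Suppose an edge of $E_t$ joins $S$ to some $j\notin S$. Then $\zeta\le q_j\le1-P_{jj}\le1-\zeta$. The integer $|R|$ is strictly larger for $\tau<q_j$ than for $\tau>q_j$, so it differs from $k$ throughout one of these two intervals. Thus $\operatorname{Var}|R|\ge\zeta$. As $h(k)\le m/4$, (4) gives

$$\|(Pv)(S)\|_*\le\Big(1-\frac{4\zeta}{m^2}\Big)h(k)\,\Delta(v). \tag{5}$$

If instead no edge leaves $S$, then $q$ is the indicator of $S$ and $(Pv)(S)=v(S)$.

Now apply (5) in the last round of the block in which an edge leaves $S$. The earlier rounds do not increase $\Delta$, and the later ones do not change the sum over $S$. Since $S$ was arbitrary, the second assertion follows. ∎

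**Lemma 2 (Consensus).** *For all $i$ and $t$, $\ \|u_{i,t}-\bar u_t\|_*\le\delta_t-\eta G$.*

*Proof.* For $m=1$ the left side is zero, so let $m\ge2$. The product $Q(t,s)=P(t-1)\cdots P(s)$ contains at least $(t-s)/B-2$ whole blocks. By Lemma 1,

$$\Delta\big(Q(t,s)v\big)\le\vartheta\kappa^{t-s}\Delta(v). \tag{6}$$

Iterating (1) gives

$$u_t=Q(t,0)u_0-\eta\sum_{r=0}^{t-1}Q(t,r)g_r. \tag{7}$$

So (3) and (6) yield

$$\|u_{i,t}-\bar u_t\|_*\le\Big(1-\frac1m\Big)\vartheta\Big(\kappa^t\sum_k\|u_{k,0}\|_*+\frac{2\eta G\kappa}{1-\kappa}\Big).$$

The last factor equals $\delta_t-2\eta G$, and $\vartheta^{-1}\ge1-\zeta/(2m^2)\ge1-1/m$. ∎

**Theorem 1.** *Under Assumptions 1 and 2, for all $T\ge1$ and $x^*\in\mathbb R^n$,*

$$\overline{\mathrm{Reg}}(T)\le\frac{mD_w(x^*,\bar y_0)}{\eta T}+\frac{2mG}{T}\sum_{t=0}^{T-1}\omega(\delta_t).$$

*In particular, (2) holds for every $\sigma_p>0$.*

*Proof.* Averaging (1) gives $\bar u_{t+1}=\bar u_t-\eta\bar g_t$. By Lemma 2, each $u_{j,t}$ is therefore within $\delta_t$ of both $\bar u_t$ and $\bar u_{t+1}$. By Claim 1, each $y_{j,t}$ is within $\omega(\delta_t)$ of both $\bar y_t$ and $\bar y_{t+1}$. Assumption 2 now gives

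$$\begin{aligned}
f_{j,t}(\bar y_t)-f_{j,t}(x^*)&\le G\|\bar y_t-y_{j,t}\|+\langle g_{j,t},y_{j,t}-x^*\rangle\\
&\le2G\,\omega(\delta_t)+\langle g_{j,t},\bar y_{t+1}-x^*\rangle .
\end{aligned} \tag{8}$$

Since $\eta\bar g_t=\nabla w(\bar y_t)-\nabla w(\bar y_{t+1})$, expanding the definition of $D_w$ shows that

$$\eta\langle\bar g_t,\bar y_{t+1}-x^*\rangle=D_w(x^*,\bar y_t)-D_w(x^*,\bar y_{t+1})-D_w(\bar y_{t+1},\bar y_t). \tag{9}$$

Sum (8) over $j$ and $t$. By (9) and $D_w\ge0$, the inner products total at most $mD_w(x^*,\bar y_0)/\eta$. Dividing by $T$ finishes the proof. ∎

## V. Evaluations

The algorithm is unchanged, so we compare the proofs and report no experiments.

| Step | Proof in [1], with [3] and [4] | This proof |
|---|---|---|
| Mixing | Variance identity, cut weights of $P^{\mathsf T}P$, sorting, joint accounting of crossing times, and a Poincaré inequality on a path | Inequality (4), for one set at a time |
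| Mirror map | Power inequality and uniform convexity | Power inequality |
| Bregman remainder | Bounded by a scalar maximization | Dropped by its sign |
| Terms in the bound | Three | Two |
| Persistent part of the consensus bound | $m\eta G/(1-\kappa)$ | $\min\{m,2\}\,\eta G/(1-\kappa)$ |

The largest saving is in the mixing step. One edge can cross many cuts, so a proof based on the sample variance must share the decrease among them. Because $\Delta$ is a maximum over cuts, no such accounting is needed.

## VI. Conclusion

The regret bound for WPM follows from a contraction of the gaps across cuts, a scalar power inequality, and a telescoping sum. The argument quotes no external result and gives a stronger bound than [1], for every real $p\ge1$.

## References

[1] H. Du, R. Yang, Y. Chen, Q. Xiang, A. Wibisono, and W. Huang, "Achieving efficient distributed machine learning using a novel non-linear class of aggregation functions," arXiv:2201.12488.

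[2] R. Yang, H. Du, A. Wibisono, and P. Baker, "Aggregation in the mirror space (AIMS): Fast, accurate distributed machine learning in military settings," arXiv:2210.16181.

[3] A. Nedić, A. Olshevsky, A. Ozdaglar, and J. N. Tsitsiklis, "Distributed subgradient methods and quantization effects," arXiv:0803.1202.

[4] A. Nedić, A. Olshevsky, A. Ozdaglar, and J. N. Tsitsiklis, "On distributed averaging algorithms and quantization effects," arXiv:0711.4179.

[5] J. Duchi, A. Agarwal, and M. Wainwright, "Dual averaging for distributed optimization: Convergence analysis and network scaling," arXiv:1005.2012.

[6] S. Hosseini, A. Chapman, and M. Mesbahi, "Online distributed optimization on dynamic networks," arXiv:1412.7215.

[7] D. Yuan, A. Proutiere, and G. Shi, "Multi-agent online optimization," arXiv:2612.43892.

[8] J. Qiu, Z. Zeng, L. Mei, and J. Zhang, "A new kernel regularity condition for distributed mirror descent: Broader coverage and simpler analysis," arXiv:2603.12838.

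[9] G. Chen and M. Teboulle, "Convergence analysis of a proximal-like minimization algorithm using Bregman functions," *SIAM J. Optim.*, vol. 3, 1993.

[10] A. Kalai and S. Vempala, "Efficient algorithms for online decision problems," *J. Comput. Syst. Sci.*, vol. 71, 2005.

[11] L. Lovász and M. Simonovits, "The mixing rate of Markov chains, an isoperimetric inequality, and computing the volume," in *Proc. FOCS*, 1990.

[12] B. Morris and Y. Peres, "Evolving sets, mixing and heat kernel bounds," arXiv:math/0305349.

[13] Y. Peres, P. Sousi, and J. E. Steif, "Mixing time for random walk on supercritical dynamical percolation," arXiv:1707.07632.

[14] J. Brossard and C. Leuridan, "Iterated proportional fitting procedure and infinite products of stochastic matrices," arXiv:1606.09126.

## Appendix

### A. Proof of Claim 1

For reals $a>b$ we have $a^p-b^p=\int_b^a p|r|^{p-1}\,dr$. Among intervals of length $a-b$, the one centered at $0$ minimizes this integral. Hence $|a-b|^p\le2^{p-1}|a^p-b^p|$, which is the scalar inequality of [1, Claim 1]. Raise it to the power $(p+1)/p$, sum over the coordinates, and take the $(p+1)$-th root. ∎

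### B. Other Readings of the Printed Statement

Theorem 1 does not depend on this part, which checks that reading the statement as (2) loses nothing.

**The norm.** The consensus proof in [1] uses $\|g_{i,t}\|_1\le G$, which implies our gradient bound. No $\ell_r$ gradient bound with $r>(p+1)/p$ suffices. Take $m=1$, $T=2$, $y_{1,0}=x^*=0$, and $f_{1,0}=-f_{1,1}=\langle g,\cdot\rangle$ with $g=Gn^{-1/r}(1,\dots,1)$. The regret is $\frac12\eta^{1/p}\|g\|_*^{(p+1)/p}$, which is unbounded in $n$, while the right side of (2) does not depend on $n$.

**The free indices.** The printed bound contains $\kappa^{t-s}\sum_k\|u_{k,s}\|_1$, and [1] sets $s=0$ in its consensus lemma. Any $s\le t$ works in our proofs, by starting (7) at $s$. Replacing the average over $t$ in (2) by a maximum only weakens the bound.

The reading $t=T$, $s=0$ is false. Take $p=n=\eta=G=B=1$, $m=2$, $P_{12}=\zeta=1/4$, $f_{1,t}=|\cdot|$, $f_{2,t}=0$, $x^*=0$, and $y_{1,0}=-y_{2,0}=\kappa^{-T}$. The right side is then bounded in $T$. As long as device 1 stays positive, $\bar y_t=-t/2$ and $y_{1,t}\ge2^{-t}\kappa^{-T}-(t+1)/2$. This lasts for a number of rounds proportional to $T$, so the average regret is unbounded.

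**Local models and the range of summation.** The printed left side carries a device index and sums over $1\le t\le T$, whereas its proof uses $\bar y_t$ and $0\le t<T$. All of these versions hold with the constants of [1].

**Claim 2.** *Let $a\in\{0,1\}$, and let $\xi_t$ be either $\bar y_t$ or a local model $y_{i,t}$. Then*

$$\sum_{t=a}^{T-1+a}\sum_j\big(f_{j,t}(\xi_t)-f_{j,t}(x^*)\big)\le\frac{mD_w(x^*,\bar y_0)}{\eta}+2mG\sum_{t=a}^{T-1+a}\omega(\hat\delta_t).$$

*Proof.* Define $x_t$ by $\nabla w(x_t)=\bar u_t+a\eta\bar g_0$. Then $x_a=\bar y_0$, identity (9) holds for the sequence $x_t$, and $\|\nabla w(x_{t+1})-\bar u_t\|_*\le2\eta G$. Arguing as in (8), it suffices to show

$$\frac1m\sum_j\big(\|\xi_t-y_{j,t}\|+\|y_{j,t}-x_{t+1}\|\big)\le2\omega(\hat\delta_t).$$

By Claim 1 and the concavity of $\omega$, this follows from $M(u_t)+2\eta G\le2\hat\delta_t$, where $M$ is the seminorm

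$$M(v)=\max_i\frac1m\sum_j\big(\|v_i-v_j\|_*+\|v_j-\bar v\|_*\big).$$

The maximum also covers $\xi_t=\bar y_t$, by convexity of the norm. For $m=1$ we have $M=0$, so let $m\ge2$. We bound the two parts of (7) separately.

For any tuple, $M(v)\le(3-2/m)\max_j\|v_j-\bar v\|_*\le m\vartheta^{-1}\Delta(v)$. Hence $M(Q(t,r)g_r)\le2mG\kappa^{t-r}$ by (3) and (6).

Next suppose that $v_j=c_jz$ for scalars $c_j$ and a single vector $z$. With $S=\{j:c_j>\bar c\}$ we get $\sum_j\|v_j-\bar v\|_*=2\|v(S)\|_*\le m\Delta(v)/2$, and so $M(v)\le2\Delta(v)$. Split $u_0$ into $m$ tuples, each supported on one device. Their images under $Q(t,0)$ have this form. Therefore

$$M(u_t)\le2\vartheta\kappa^t\sum_k\|u_{k,0}\|_*+\frac{2m\eta G\kappa}{1-\kappa}\le2\hat\delta_t-2\eta G. \qquad\blacksquare$$
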